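# Every Agent May Lack Passivity: Sharp Limits of Passivity Compensation in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much shortage of passivity can be compensated in an undirected, diffusively coupled network. The agents are scalar, and each is an integrator in parallel with a finite-gain system of bounded passivity surplus. Su, Khong and Su concluded that the open-loop system can be passive only if at most one agent lacks passivity. We show that this restriction belongs to their index-based test and not to the open-loop system. On every connected graph, with or without help from the links, the shortage of each agent in a compensated group is at most an effective resistance, and explicit nonlinear agents attain all these bounds simultaneously. For linear agents with a common surplus bound, we find the exact worst-case loss when only $q$ different agent models are available. We also find the sharp asymptotics of the largest shortage that $n$ such agents with $M$ shared pole pairs can all have without help from the links. A fixed fraction of the optimum is attainable with order $\sqrt n$ pole pairs, and this order is necessary.

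## I. Introduction

Passivity reduces consensus analysis to an energy balance between the agents of a network and its coupling links [1]. When agents lack passivity, the balance can be restored by weakening the couplings [2], or by drawing on the surplus of other agents.

Su, Khong and Su [3] studied both mechanisms. Their Theorem 1 states that the open-loop system formed by the agents and the graph is non-passive once two agents have negative input-feedforward passivity (IFP) indices. Their Proposition 1 gives a shortage that a single agent may have. Their Theorem 2, extended to plug-and-play networks in [4], charges the shortages of the agents to the links.

The argument for [3, Theorem 1] correctly shows that IFP indices alone cannot *certify* passivity when two of them are negative. The statement about the system itself is false, because different agents may lack passivity along different inputs. For a feedback loop of two linear systems, this idea is developed in [5] using frequency-dependent indices. That work gives a stability test for given systems. Here we ask the extremal question: how large can the shortages of all the agents be, and what must the agents look like?

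Effective resistance is known to give the threshold for one negative weight in a static resistive network [6]. Several negative weights can reach their thresholds together when their connecting paths are disjoint [6], but in general they compete through a matrix inequality [7]. We show that suitable agents avoid this competition on every graph. For scalar agents with bounded surplus, as defined in Section IV, we prove the following.

1. The attainable vectors of shortages form exactly a box whose sides are effective resistances (Theorem 1). For the extremal agents, the gain limit of [3, Theorem 2] can be exceeded by an arbitrarily large factor (Proposition 1).
2. With all surplus bounds equal to one and smallest resistance $R$, $q$ linear models allow every common shortage $\epsilon$ with $(1+\epsilon)(1+1/q)<1+R$. The factor $1+1/q$ is optimal (Theorem 2).
3. Under the same normalisation and without help from the links, the largest common shortage of $n$ linear agents sharing $M$ pole pairs is asymptotic to $(Mz/n)^2$, where $z\tan z=n/M^2$ (Theorem 3). On any network, order $\sqrt{1+1/R}$ pole pairs approximate the corner of the box to a fixed accuracy (Theorem 4).

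Section II collects preliminaries, and Section III gives two small examples. The problem is stated in Section IV and solved in Section V. Section VI concludes.

## II. Preliminaries

### A. Notation

Signals belong to $\mathbf L_{2e}$, with $\langle x,y\rangle_T=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2=\langle x,x\rangle_T$. An operator $G$ has finite gain if $\|Gu\|_T\le C\|u\|_T$ for some $C$ and all $u,T$. The principal submatrix of $A$ on an index set $S$ is $A[S]$, and $\mathbf e_i$ is the $i$th unit vector. We write $\mathrm j=\sqrt{-1}$.

### B. Graph Theory

The graph $\mathcal G=(\mathcal N,\mathcal E)$ is undirected and connected, with $n\ge2$ nodes, degrees $r_i$ and incidence matrix $D$. We use the flow decomposition theorem [8, Ch. 3]. Every $v\in\mathbb R^{\mathcal E}$ is a sum of flows along cycles and paths, each having the sign of $v$ on the edges it uses. Each path contributes positively to one positive entry of $Dv$ and negatively to one negative entry.

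### C. Passivity

**Definition 1** ([9]). A causal operator $H$ is $\nu$-IFP if there is $\beta\in\mathbb R$ with $\langle u,Hu\rangle_T\ge\nu\|u\|_T^2+\beta$ for all $u,T$. It is passive if it is $0$-IFP. Its *shortage* is
$$\varepsilon(H)=\inf\{\epsilon\ge0: H\text{ is }(-\epsilon)\text{-IFP}\}.$$

A stable proper rational matrix is passive if and only if its Hermitian part is positive semi-definite on the imaginary axis [9].

## III. Motivating Examples

For agents $y_i=H_iu_i$, let $H=\mathrm{diag}\{H_1,\dots,H_n\}$. The open-loop system of [3] is $D^\top HD$.

### A. A two-agent network

Let
$$H_1=\frac1s+\frac{2s-1}{s+1},\qquad H_2=\frac1s+\frac{2-s}{s+1}.$$
Both have shortage $1$, the first at low frequencies and the second at high frequencies. Yet $D^\top HD=H_1+H_2=1+2/s$ is passive. Thus the condition $D^\top\mathrm{diag}\{\nu_i\}D\succcurlyeq0$ on the IFP indices, treated in [3] as equivalent to passivity, is only sufficient.

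### B. A three-agent network

Let three identical agents obey $y=-u$ for $u\ge0$ and $y=2u$ for $u<0$. Each has shortage $1$. Their inputs sum to zero, so up to order they are $\pm(a,b,-a-b)$ with $a,b\ge0$. The supplied power is
$$2(a+b)^2-a^2-b^2\quad\text{or}\quad 2a^2+2b^2-(a+b)^2.$$
Both are non-negative, so the open-loop system is again passive.

## IV. Problem Formulation

As in [3], the agents are coupled by
$$U=-DV,\qquad V=\Psi\big(D^\top(Y+W)\big),\tag{1}$$
where $U$ and $Y$ stack the inputs and outputs, and $W$ is noise. The components of $\Psi$ are static and lie in sectors $[\underline\alpha_e,\overline\alpha_e]\subset(0,\infty)$. Solutions are assumed to exist. *Input-output consensus* means that $\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\rho_0$ for all $W,T$, with constants $\rho,\rho_0$.

**Definition 2.** Let $\Lambda=\mathrm{diag}\{\lambda_e\}\succcurlyeq0$. The group of agents is *$\Lambda$-compensated* if $D^\top HD+\Lambda$ is passive.

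Here $\lambda_e$ is the surplus borrowed from link $e$, and $\Lambda=0$ is compensation among the agents alone.

A $\Lambda$-compensated group achieves input-output consensus whenever $\lambda_e<1/\overline\alpha_e$ for all $e$. Indeed, passivity for the input $-V$ and the upper sector bounds give
$$\langle V,D^\top W\rangle_T\ge\min_e(1/\overline\alpha_e-\lambda_e)\|V\|_T^2+\beta .$$
This bounds $\|V\|_T$, and the lower sector bounds then bound $\|D^\top Y\|_T$, as in [3].

Shortages must be measured against the available surplus, since a $0$-compensated group remains so after scaling.

**Definition 3.** For $\gamma>0$, the class $\mathcal A(\gamma)$ consists of the scalar agents $c/s+G$, where $c\ge0$ and $G$ is causal, has finite gain, and satisfies $\langle u,Gu\rangle_T\le\gamma\|u\|_T^2$ for all $u,T$. The agent is called *linear* if $G$ is a stable proper real rational function.

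Every causal $G$ of gain at most $\gamma$ qualifies. Our goal is to find the largest shortages in a $\Lambda$-compensated group with $H_i=c_i/s+G_i\in\mathcal A(\gamma_i)$.

## V. Main Results

### A. The Exact Limit in Arbitrary Networks

We first remove the integrators.

**Lemma 1.** Neither the shortages nor $\Lambda$-compensation depend on $c_1,\dots,c_n\ge0$.

*Proof.* An integrator contributes $\frac{c_i}2(\int_0^Tu_i)^2\ge0$ to the supplied energy, so adding it preserves passivity.

Conversely, suppose $D^\top HD+\Lambda$ is passive. Extend an input $V$ on $[0,T]$ by the constant $-S^{-1}\int_0^TV$ on $(T,T+S]$. At time $T+S$ the integrators contribute zero. The extension has norm $O(S^{-1/2})$, so by causality and finite gain the remaining energy tends to $\langle V,(D^\top GD+\Lambda)V\rangle_T$ as $S\to\infty$. This quantity is therefore at least $\beta$. The same argument applies to each $H_i+\epsilon$. ∎

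Define
$$R_i=\min\Big\{v^\top\Lambda v+\sum_{j\ne i}\gamma_j(Dv)_j^2:\ (Dv)_i=1\Big\}>0.\tag{2}$$
This is the effective resistance from $i$ to ground when each link $e$ is a resistor $\lambda_e$ and each node $j\neq i$ is grounded through a resistor $\gamma_j$.

The extremal agents are the *rectifier agents*, with $G_i$ given by
$$\dot x_i=-x_i+u_i,\quad x_i(0)=0,\quad G_iu_i=h_i(x_i),\qquad h_i(x)=\begin{cases}-\epsilon_ix,&x\ge0,\\ \gamma_ix,&x<0.\end{cases}\tag{3}$$

**Theorem 1.** Let $\epsilon_1,\dots,\epsilon_n\ge0$. A $\Lambda$-compensated group with $H_i\in\mathcal A(\gamma_i)$ and $\varepsilon(H_i)=\epsilon_i$ exists if and only if $\epsilon_i\le R_i$ for all $i$. In that case the rectifier agents form such a group.

*Proof.* For necessity, let $v$ attain (2) and apply the input $v\,u(t)$. Lemma 1 and the surplus bounds of the other agents give
$$\langle u,G_iu\rangle_T+R_i\|u\|_T^2\ge\beta .$$
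Hence $\varepsilon(H_i)\le R_i$.

For sufficiency, consider one agent (3) and omit its index. Since $u=x+\dot x$ and $\frac12xh(x)$ is a primitive of $h$,
$$\langle u,Gu\rangle_T=\int_0^Txh(x)\,dt+\tfrac12x(T)h(x(T)),\qquad \|u\|_T^2\ge\|x\|_T^2+x(T)^2.\tag{4}$$
Thus $-\epsilon\|u\|_T^2\le\langle u,Gu\rangle_T\le\gamma\|u\|_T^2$, and the gain is at most $\max\{\epsilon,\gamma\}$. The input $u\equiv1$ shows that the shortage is exactly $\epsilon$.

We claim that
$$E(v):=v^\top\Lambda v+\sum_ix_ih_i(x_i)\ge0\quad\text{for all }v\in\mathbb R^{\mathcal E},\ x=Dv.\tag{5}$$
Decompose $v$ into paths and cycles. For each $i$ with $x_i>0$, let $v^i$ be the sum of the paths with an end at $i$. Then $(Dv^i)_i=x_i$, and the other non-zero entries of $Dv^i$ are negative and occur where $x_j<0$. Because all signs agree,
$$v_e^2\ge\sum_i(v_e^i)^2,\qquad x_j^2\ge\sum_i(Dv^i)_j^2\quad\text{if }x_j<0.$$
Applying (2) to each $v^i/x_i$ gives
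$$v^\top\Lambda v+\sum_{x_j<0}\gamma_jx_j^2\ge\sum_{x_i>0}R_ix_i^2,$$
which proves (5).

Finally, given an input $V$, let $\dot v=-v+V$ with $v(0)=0$. The states of (3) are then $x=Dv$. By (4), whose second part also applies to each pair $(V_e,v_e)$,
$$\langle V,(D^\top GD+\Lambda)V\rangle_T\ge\int_0^TE(v)\,dt+\tfrac12E(v(T))\ge0.\qquad∎$$

**Remark 1.** For $\Lambda=0$ we have $R_i=(\sum_{j\ne i}1/\gamma_j)^{-1}$. This is the best shortage that [3, Proposition 1] allows to one agent when all the others have indices $\gamma_j$. Theorem 1 shows that this value cannot be raised in the classes $\mathcal A(\gamma_j)$, and that all $n$ agents can have their values at once.

For negative indices $-\epsilon_i$, the condition of [3, Theorem 2] reads $1/\overline\alpha_{ij}>r_i\epsilon_i+r_j\epsilon_j$. For rectifier agents, the neighbour's term can be replaced by a negative one.

**Proposition 1.** Let $\epsilon_j>0$ and $\sigma_j=\big(\frac1{\gamma_j}+\frac{r_j-1}{r_j\epsilon_j}\big)^{-1}$.

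(a) The rectifier agents achieve input-output consensus if
$$1/\overline\alpha_{ij}>r_i\epsilon_i-\sigma_j$$
for every ordered pair of neighbours $(i,j)$.

(b) Fix common values $r\ge2$, $\gamma$, $\epsilon$, and let $0\le\lambda<r\epsilon-\sigma$. On an $r$-regular graph of sufficiently large girth, every agent of a $\lambda I$-compensated group in $\mathcal A(\gamma)$ has shortage below $\epsilon$.

*Proof.* (a) Put $\lambda_{ij}=\max\{0,r_i\epsilon_i-\sigma_j,r_j\epsilon_j-\sigma_i\}$. It suffices to prove (5). An edge contributes $|v_e|$ to $x_i$ at one end and $-|v_e|$ to $x_j$ at the other. Use $\lambda_ev_e^2\ge r_i\epsilon_iv_e^2-\sigma_jv_e^2$ and collect terms by nodes.

At node $j$, let the positive contributions total $A$ and the negative ones total $-B$, so that $x_j=A-B$. If $B=0$, the collected terms are non-negative by the Cauchy–Schwarz inequality. If $B>0$ and $r_j=1$, they vanish. Otherwise at most $r_j-1$ contributions are positive, and the terms are at least
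$$mA^2-\sigma_jB^2+x_jh_j(x_j),\qquad m=\frac{r_j\epsilon_j}{r_j-1}.$$
For $A\le B$ this is non-negative by the Cauchy–Schwarz inequality, since $1/\sigma_j=1/m+1/\gamma_j$. For $A>B$, use $A^2\ge B^2+x_j^2$ and $m\ge\max\{\sigma_j,\epsilon_j\}$.

(b) Let $\tau=\sigma/(r\epsilon)$, so that $(r-1)\tau=1-\sigma/\gamma$. In a tree of depth $N$ around $i$, send the flow $\tau^{k-1}/r$ through each edge at depth $k$, and let the last level absorb what it receives. As $N\to\infty$, the cost in (2) tends to
$$\frac{\lambda+\sigma^2/\gamma}{r(1-(r-1)\tau^2)}=\epsilon\,\frac{\lambda+\sigma^2/\gamma}{r\epsilon-\sigma+\sigma^2/\gamma}<\epsilon.$$
Theorem 1 completes the proof. ∎

**Example 1.** On a ring of identical agents, [3, Theorem 2] requires $\overline\alpha<1/(4\epsilon)$. On even rings no test using only IFP indices can raise this threshold, because the network of agents $1/s-\epsilon$ is unstable for larger linear gains. Proposition 1 raises it for rectifier agents by the factor $2+\gamma/\epsilon$. For $\gamma=1$ and $\epsilon=0.01$, the threshold rises from $25$ to $2550$.

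### B. Linear Agents with Limited Heterogeneity

From now on the surplus bounds are equal, and we scale them to $\gamma_i=1$. Put $R=\min_iR_i$. For a linear agent, let $\nu_i(\omega)=\mathrm{Re}\,G_i(\mathrm j\omega)$. Membership of $\mathcal A(1)$ means $\nu_i\le1$, and the shortage is $\max\{0,-\min_\omega\nu_i\}$. Compensation means
$$\Lambda+D^\top\mathrm{diag}\{\nu_i(\omega)\}D\succcurlyeq0\quad\text{for all }\omega\in[0,\infty].\tag{6}$$

Part (b) of the next lemma is the colouring argument of Lovász [10], also used for paving non-negative matrices [11].

**Lemma 2.** The matrix $\Gamma=\lim_{\tau\downarrow0}\big(I+D(\Lambda+\tau I)^{-1}D^\top\big)^{-1}$ is doubly stochastic, with $0\preccurlyeq\Gamma\preccurlyeq I$ and $\Gamma_{ii}=R_i/(1+R_i)$. Moreover:

(a) For diagonal $B\succcurlyeq0$, we have $\Lambda+D^\top(I-B)D\succcurlyeq0$ if and only if $B^{1/2}(I-\Gamma)B^{1/2}\preccurlyeq I$.

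(b) Every set of nodes can be split into $q$ classes, possibly empty, such that $\sum_{j\in S\setminus\{i\}}\Gamma_{ij}\le(1-\Gamma_{ii})/q$ for each class $S$ and each $i\in S$.

*Proof.* For a weighted Laplacian $L$, the matrix $I+L\succcurlyeq I$ is an M-matrix with unit row sums. Its inverse is therefore doubly stochastic. The limit exists by monotonicity.

If $\Lambda\succ0$, then $I-\Gamma=D(\Lambda+D^\top D)^{-1}D^\top$. Both conditions in (a) then say that $B^{1/2}D(\Lambda+D^\top D)^{-1/2}$ is a contraction. In general, each condition holds for $\Lambda$ if and only if it holds for all $\Lambda+\tau I$ with $\tau>0$. Taking $B=(1+\epsilon)\mathbf e_i\mathbf e_i^\top$ and comparing with (2) gives $1-\Gamma_{ii}=1/(1+R_i)$.

For (b), minimise the total weight $\Gamma_{ij}$ of the pairs lying in a common class. A node violating the bound could be moved to another class so as to reduce this total. ∎

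**Theorem 2.** Let $q\ge1$.

(a) For every $\mathcal G$ and $\Lambda$, and every $\epsilon>0$ with
$$(1+\epsilon)(1+1/q)<1+R,$$
there is a $\Lambda$-compensated linear group in $\mathcal A(1)$ with at most $q$ distinct agents, all of shortage $\epsilon$.

(b) Let $\mathcal G$ be complete on $q+1$ nodes and $\Lambda=\lambda I$. Every $\Lambda$-compensated linear group with at most $q$ distinct agents contains one with $(1+\varepsilon(H_i))(1+1/q)\le1+R$.

*Proof.* (a) Split $\mathcal N$ into $S_1,\dots,S_q$ by Lemma 2(b). Gershgorin's theorem gives $\|(I-\Gamma)[S_k]\|\le(1+1/q)/(1+R)$. Take all $c_i$ equal, and for $i\in S_k$ take
$$G_i=1-(1+\epsilon)\frac{\zeta s}{s^2+\zeta s+k^2},\qquad\zeta>0.$$
Then $\nu_i=1-(1+\epsilon)\rho_k$, where $0\le\rho_k\le1$ and $\rho_k(k)=1$. As $\zeta\to0$, we have $\rho_k\to0$ uniformly on $\{\omega\ge0:|\omega-k|\ge1/2\}$. Hence $\sup_\omega\sum_k\rho_k\to1$. With $B=\mathrm{diag}\{1-\nu_i\}$,
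$$\|B^{1/2}(I-\Gamma)B^{1/2}\|=\|(I-\Gamma)^{1/2}B(I-\Gamma)^{1/2}\|\le(1+\epsilon)\sum_k\rho_k\|(I-\Gamma)[S_k]\|.$$
For small $\zeta$ this is below $1$ at all frequencies, and Lemma 2(a) gives (6).

(b) By symmetry, $R=(1+\lambda)/q$. Two agents coincide, say $H_1=H_2$. The vector $v=D^\top(\mathbf e_1-\mathbf e_2)/(q+1)$ satisfies $Dv=\mathbf e_1-\mathbf e_2$ and $|v|^2=2/(q+1)$. The input $v\,u(t)$ therefore yields $\varepsilon(H_1)\le\lambda/(q+1)$, which is the stated inequality. ∎

The proof of (b) uses linearity only through $H_1(-u)=-H_1u$. Identical rectifier agents escape the bound because they are not odd.

### C. Linear Agents with a Limited Number of Modes

A linear group *uses $M$ modes* if $G_1,\dots,G_n$ have a common Hurwitz denominator of degree $2M$. Let $\varepsilon^*(n,M)$ be the supremum of $\min_i\varepsilon(H_i)$ over the $0$-compensated linear groups in $\mathcal A(1)$ that use $M$ modes.

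Theorem 1 gives $\varepsilon^*(n,M)\le1/(n-1)$. For $\Lambda=0$, no two agents can lack passivity at the same frequency, so the construction in Theorem 2 spends a separate mode on every agent. Far fewer are needed.

**Theorem 3.** Let $z\in(0,\pi/2)$ solve $z\tan z=n/M^2$. As $n\to\infty$, uniformly in $M\ge1$,
$$\varepsilon^*(n,M)=(1+o(1))\frac{M^2z^2}{n^2}=(1+o(1))\frac{z\cot z}{n}.$$

Thus $\varepsilon^*\sim(\pi M/2n)^2$ for $M\ll\sqrt n$, and $\varepsilon^*\sim1/n$ for $M\gg\sqrt n$. Half of the optimum is reached at $M\approx0.607\sqrt n$.

The proof needs two lemmas. The first limits how fast an agent can recover from its shortage as the frequency changes. It is a form of the rational Bernstein–Szegő inequality [12, Ch. 7], and we include the classical argument.

**Lemma 3.** Let $G$ be proper, with monic Hurwitz denominator $d$ of degree $2M$. Let $\theta(\omega)=\arg d(\mathrm j\omega)$, which increases from $0$ to $\pi M$ on $[0,\infty]$. If $\nu=\mathrm{Re}\,G(\mathrm j\omega)$ takes values in $[-\epsilon,1]$ and $\nu(\omega_0)=-\epsilon\le 0$, then
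$$\nu(\omega)\le\chi\big(\theta(\omega)-\theta(\omega_0)\big),\qquad\chi(t):=(1+\epsilon)t^2-\epsilon.$$

*Proof.* The angle $\theta$, taken modulo $2\pi M$, is a smooth coordinate on $\mathbb R\cup\{\infty\}$. Consider the functions $P(\omega)/|d(\mathrm j\omega)|^2$ with $P$ real of degree at most $4M$. A non-zero function of this form has at most $4M$ zeros on that circle, counted with multiplicity. These functions include $\cos2\theta$, $\sin2\theta$ and
$$w=1-2\frac{\nu+\epsilon}{1+\epsilon}\in[-1,1].$$

Suppose $(dw/d\theta)^2+4w^2>4$ at some point. Then some $f=A\cos(2\theta-\phi)$ with $A>1$ matches $w$ and its derivative there. The difference $f-w$ alternates in sign at the $4M$ extrema of $f$. It therefore has a zero in each of the $4M$ arcs between them, and at least three in the arc containing the multiple zero. This is impossible.

Hence $|dw/d\theta|\le\sqrt{8(1-w)}$. Integrating from $\omega_0$, where $w=1$, gives $(1-w)/2\le(\theta-\theta(\omega_0))^2$. ∎

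The second lemma supplies agents that recover almost this fast and then stay near full surplus. Let $\mathbb T=\mathbb R/\pi M\mathbb Z$, with points represented by $|t|\le\pi M/2$. Let $\mathcal P_M$ be the real trigonometric polynomials of degree at most $M$ in $2t/M$.

**Lemma 4.** (a) For each finite $F\subset\mathbb T$, there are a Hurwitz polynomial $d$ of degree $2M$ and a map $t:[0,\infty]\to\mathbb T$ whose image contains $F$, with the following property. Every $P\in\mathcal P_M$ satisfies $P(t(\omega))=\mathrm{Re}\,G(\mathrm j\omega)$ for some proper real rational $G$ with denominator $d$.

(b) For each $b\in(0,1)$ there are $t_0,C>0$, independent of $M$, such that some $g\in\mathcal P_M$ satisfies $g(0)=0$, $0\le g\le1$, and
$$g(t)\ge b^2t^2\ \text{ for }|t|\le t_0,\qquad g(t)\ge\frac{t^2}{t^2+C}\ \text{ on }\mathbb T.\tag{7}$$

*Proof.* (a) Take $d=(s^2+\zeta s+1)^M$, $m=1-\zeta^2/2$, and
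$$t(\omega)=M\arctan\frac{\omega^2-m}{\sqrt{1-m^2}}.$$
For small $\zeta>0$ the image contains $F$. Since $|d(\mathrm j\omega)|^2=((\omega^2-m)^2+1-m^2)^M$, the function $|d|^2P(t(\omega))$ is a polynomial of degree at most $2M$ in $\omega^2$.

The linear map $a\mapsto|d|^2\,\mathrm{Re}(a/d)$ sends real numerators of degree at most $2M$ to such polynomials. It is injective, because a stable proper $G$ with $G(s)=-G(-s)$ vanishes. The dimensions agree, so it is onto.

(b) Let $\delta=1-\sqrt b$ and $K=\lfloor\delta M\rfloor$. With the Fejér kernels $F_N(t)=\big|\frac1{N+1}\sum_{k=0}^Ne^{2\mathrm jkt/M}\big|^2$, put
$$g=1-(1-\delta)\cos^2\big((1-K/M)t\big)F_K-\delta F_M.$$
Then $g\in\mathcal P_M$, $g(0)=0$ and $0\le g\le1$. The bound $g\ge(1-\delta)\sin^2((1-K/M)t)$ gives $g\ge(1-\delta)^4t^2=b^2t^2$ on an interval depending only on $\delta$.

Next, $F_N\le\big(\frac{\pi M}{2(N+1)t}\big)^2$ on $\mathbb T$. Hence $1-g\le\pi^2/(4\delta^2t^2)$, and $1-F_M\ge1/3$ for $|t|\ge2$. For $|t|\le2$, the inequality $\sin^2x\ge x^2/5$ on $[-2,2]$ gives
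$$1-F_M=\frac2{(M+1)^2}\sum_{k,l=0}^M\sin^2\frac{(k-l)t}M\ge\frac{t^2}{15}.$$
Since $g\ge\delta(1-F_M)$, in both cases $(1-g)/g\le15/(\delta^3t^2)$. Take $C=15/\delta^3$. ∎

*Proof of Theorem 3.* For $\Lambda=0$, condition (6) says that $\sum_j\nu_jx_j^2\ge0$ whenever $\sum_jx_j=0$. This is automatic at frequencies where all $\nu_j\ge0$. Where some $\nu_i<0$, the test vectors $\mathbf e_i-\mathbf e_j$ and the Cauchy–Schwarz inequality show that it is equivalent to
$$\nu_j>0\ \text{ for all }j\ne i,\qquad\sum_{j=1}^n\frac1{\nu_j}\le0.\tag{8}$$
Let $\kappa(y)=y\cot y$, with $\kappa(0)=1$. It decreases strictly on $[0,\pi)$, and $M^2z^2/n^2=\kappa(z)/n\le1/n$.

*Upper bound.* Suppose it fails. Then there are $\mu\in(1,2)$ and a sequence of pairs $(n,M)$, with $n\to\infty$ and $z\to z_0\in[0,\pi/2]$, admitting groups whose shortages are all at least $\epsilon=(\mu Mz/n)^2$. Replace each $G_i$ by a convex combination of $G_i$ and $1$ so that its shortage is exactly $\epsilon$. This raises $\nu_i$ and preserves (6).

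Choose $\omega_i\in[0,\infty]$ with $\nu_i(\omega_i)=-\epsilon$, and order the agents so that $\theta_i=\theta(\omega_i)\in[0,\pi M]$ increases with $i$. By (8) and Lemma 3,
$$\sum_{j\ne i}\frac1{\nu_j(\omega_i)}\le\frac1\epsilon,\qquad0<\nu_j(\omega_i)\le\min\{1,\chi(\theta_i-\theta_j)\}\quad(j\ne i).$$

Fix an integer $K$ and sum over $i$. Use the bound $\chi$ when $|i-j|\le K$ and the bound $1$ otherwise. The function $1/\chi$ is convex and decreasing on $\{t>0:\chi(t)>0\}$, and $\sum_i(\theta_{i+k}-\theta_i)\le k\pi M$. Jensen's inequality therefore gives
$$\frac n\epsilon\ge n(n-1-2K)+2\sum_{k=1}^K\frac{n-k}{\chi\big(k\pi M/(n-k)\big)}.$$
Multiply by $\epsilon/n$, let $n\to\infty$, and then let $K\to\infty$. With $a=\mu z_0/\pi<1$, the partial fraction expansion of the cotangent yields
$$1\ge\mu^2\kappa(z_0)+2\sum_{k\ge1}\frac{a^2}{k^2-a^2}=\mu^2\kappa(z_0)+1-\kappa(\mu z_0).$$
For $z_0=0$ this contradicts $\mu>1$. For $z_0>0$ it contradicts $\kappa(\mu z_0)<\kappa(z_0)\le\mu^2\kappa(z_0)$.

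*Lower bound.* Fix $0<\mu<b<1$ and take $g$ from Lemma 4(b). Put
$$\epsilon=\Big(\frac{\mu Mz}n\Big)^2,\qquad\Delta=\frac{\pi M}n,\qquad a=\frac{\sqrt\epsilon}{b\Delta}=\frac{\mu z}{b\pi}<\frac12.$$
By Lemma 4(a), there are agents in $\mathcal A(1)$, using $M$ modes and of shortage $\epsilon$, with $\nu_i=g(t-i\Delta)-\epsilon$. We verify (8) on all of $\mathbb T$. Every error term below is uniform in $M$ and $t$.

By symmetry, assume $\nu_n(t)=g(t)-\epsilon<0$. For large $n$, (7) forces $|t|\le t_0$, and then $t=x\Delta$ with $|x|<a$. The arguments of $g$ for the $n$ agents are represented by $(x+k)\Delta$ with distinct integers $k$. Call an agent *near* if its argument has modulus at most $t_0$, and *far* otherwise.

For a near agent, (7) gives $\nu_j\ge\epsilon\big((x+k)^2/a^2-1\big)$. Both sides are negative for $k=0$ and positive for $k\ne0$. Therefore
$$\sum_{\rm near}\frac\epsilon{\nu_j}\le\sum_{k\in\mathbb Z}\frac{a^2}{(x+k)^2-a^2}=-\frac{\pi a\sin\pi a\cos\pi a}{\sin^2\pi a-\sin^2\pi x}\le-\kappa(\pi a).$$

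For a far agent, $g$ is bounded away from zero. Hence $\nu_j>0$ and
$$\frac1{\nu_j}\le(1+o(1))\Big(1+\frac C{(x+k)^2\Delta^2}\Big).$$
The sum of $((x+k)\Delta)^{-2}$ over the far agents is at most $2/t_0^2+2/(t_0\Delta)$. Since $\epsilon/\Delta\le\sqrt\epsilon\to0$,
$$\sum_{\rm far}\frac\epsilon{\nu_j}\le n\epsilon+o(1)=\mu^2\kappa(z)+o(1).$$

The total is at most $\mu^2\kappa(z)-\kappa(\mu z/b)+o(1)$. The main term is continuous and negative on $[0,\pi/2]$, so (8) holds for all large $n$. Letting $\mu\uparrow1$ completes the proof. ∎

The square-root law persists when the links take part, with $1+1/R$ in place of $n$.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. For every $\mathcal G$, $\Lambda$ and $\eta\in(0,1)$, some $\Lambda$-compensated linear group in $\mathcal A(1)$ uses at most $C_0\eta^{-2}\sqrt{1+1/R}$ modes and has shortages
$$\epsilon_i=\frac{1-\eta}{1+\eta R_i}\,R_i,\qquad i\in\mathcal N.$$
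For fixed $\eta$, the order $R^{-1/2}$ as $R\to0$ cannot be improved.

*Proof.* The last assertion follows from Theorem 3, since $R=1/(n-1)$ when $\Lambda=0$. For the construction, note that $\epsilon_i/(1+\epsilon_i)=(1-\eta)\Gamma_{ii}$, so $1/(1+\epsilon_i)\ge\eta$.

Let $K=\lceil4/\eta\rceil$. For each $\ell\ge0$, use Lemma 2(b) to split the nodes with $2^{-\ell-1}<\Gamma_{ii}\le2^{-\ell}$ into $K2^\ell$ classes $S_k$, indexed by $K2^\ell\le k<K2^{\ell+1}$. Discard empty classes. The remaining indices satisfy $k<2K(1+1/R)$. The off-diagonal row sums of $\Gamma[S_k]$ are at most $2^{-\ell}/K\le\eta\Gamma_{ii}/2$, so
$$(1-\eta/2)\,\mathrm{diag}\{\Gamma_{ii}\}_{i\in S_k}\preccurlyeq\Gamma[S_k]\preccurlyeq m_kI,\qquad m_k=4K/k.\tag{9}$$

Let $C$ be the constant of Lemma 4(b) for $b=1/4$, and set
$$A=\frac{34\sqrt{CK}}\eta,\qquad t_k=A\sqrt k,\qquad M=\Big\lceil A\sqrt{2K(1+1/R)}\Big\rceil.$$
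This $M$ has the required size. All $t_k$ lie in $[0,M]$, so their distances in $\mathbb T$ are the ordinary ones. By Lemma 4, there are agents with shortages $\epsilon_i$ and
$$1-\nu_i=b_i:=(1+\epsilon_i)\big(1-g(t-t_k)\big),\qquad i\in S_k.$$
Fix $t$. By Lemma 2(a), it suffices to prove
$$\xi^\top\Gamma\xi+\sum_iQ_i\xi_i^2\ge0,\qquad Q_i:=1/b_i-1,\tag{10}$$
for $\xi$ supported on the nodes with $b_i>0$. For such a node in $S_l$, (7) gives
$$Q_i\ge\eta\,|t-t_l|^2/C-(1-\eta)\Gamma_{ii},\tag{11}$$
where the distance is taken in $\mathbb T$.

Let $t_k$ be nearest to $t$. For $l\ne k$ we have $|t-t_l|\ge|t_k-t_l|/2$. Put $w_l=\eta(t_k-t_l)^2/(4C)$. Then
$$\sum_{l\ne k}\frac{m_l}{w_l}=\frac{16CK}{\eta A^2}\sum_{l\ne k}\frac{(\sqrt l+\sqrt k)^2}{l(l-k)^2}\le\frac{16CK}{\eta A^2}\sum_{l\ne k}\Big(\frac4{(l-k)^2}+\frac2{l\,|l-k|}\Big)\le\frac\eta4,$$
because the last sum is below $18$ by the Cauchy–Schwarz inequality. In particular, for $i\in S_l$ with $l\ne k$ we have $\Gamma_{ii}\le m_l\le w_l/4$, and hence $Q_i\ge w_l/2$.

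Let $\xi^l$ be the part of $\xi$ supported on $S_l$, and let $y_l=\Gamma^{1/2}\xi^l$. By (9), $|y_l|^2\le m_l|\xi^l|^2$. Applying the Cauchy–Schwarz inequality to $y_k=\Gamma^{1/2}\xi-\sum_{l\ne k}y_l$ gives
$$|y_k|^2\le\Big(1+\sum_{l\ne k}\frac{2m_l}{w_l}\Big)\Big(\xi^\top\Gamma\xi+\sum_{l\ne k}\frac{w_l}2|\xi^l|^2\Big)\le\Big(1+\frac\eta2\Big)\Big(\xi^\top\Gamma\xi+\sum_{i\notin S_k}Q_i\xi_i^2\Big).$$
By (9) and $(1-\eta/2)/(1+\eta/2)\ge1-\eta$, the last bracket is at least $(1-\eta)\sum_{i\in S_k}\Gamma_{ii}\xi_i^2$. Together with (11) on $S_k$, this proves (10). ∎

**Remark 2.** Our upper bounds concern compensation, and consensus under static couplings may hold without it. For linear agents, however, failure of (6) allows dynamic links with surplus exceeding $\lambda_e$ to sustain an oscillation. This is the usual argument for reciprocal systems (cf. [13]).

Let $v$ be a real eigenvector of the matrix in (6), with eigenvalue $-\mu<0$, at some $\omega_0\in(0,\infty)$. If $v_e\ne0$, then $Z_e=-(D^\top H(\mathrm j\omega_0)Dv)_e/v_e$ has real part $\lambda_e+\mu$. Choose a lossless $X_e$ with $\lambda_e+\mu+X_e(\mathrm j\omega_0)=Z_e$, or with a pole at $\mathrm j\omega_0$ if $v_e=0$. With the links $(\lambda_e+\mu+X_e)^{-1}$, the noise-free network has the solution $V=v\cos\omega_0t$, along which $D^\top Y$ does not decay.

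## VI. Conclusion

Passivity compensation does not limit the number of non-passive agents. For scalar agents with bounded surplus on an undirected graph, it limits each shortage separately by an effective resistance, and rectifier agents reach all the limits together. Linear agents with a common surplus bound approach the same limits. For them we determined the worst-case cost of using few models and the order of the number of modes needed. The sharp asymptotic constant for the number of modes was obtained only for compensation among the agents alone, and remains open when the links take part.
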